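# Convergence without a Rate: Uncomputably Slow Extrapolated Learning in Harmonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolated Follow-the-Regularized-Leader (FTRL+), suitably tuned or run adaptively, converges to the Nash set of every harmonic game. Under a regularity condition, its optimistic and extra-gradient versions converge linearly for small constant learning rates. We show that, in general, *no computable rate* describes this convergence, even for a single game and a single trajectory.

We construct one three-player harmonic game with rational payoffs in which entropic FTRL+, with a common constant learning rate or the standard adaptive one, converges to equilibrium from a suitable rational initial profile, but needs a busy-beaver number of rounds to stay at a given accuracy. If the algorithm's parameters are computable, the equilibrium it selects is not a computable point. In a second game, with many players and two actions each, the same lower bound holds on an open set of initial profiles, for every common smooth symmetric regularizer and every small common constant learning rate.

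## 1 Introduction

**Background.** Harmonic games are the complement of potential games in the decomposition of Candogan et al. [9] and Abdou et al. [1], and they serve as a model of pure conflict among any number of players. Regularized learning cycles in these games, but an extrapolation step makes it converge. Legacci et al. [13] proved this for tuned parameters. Legacci, Mertikopoulos & Pradelski [14] then removed the need for tuning. They asked for a rate, and their experiments suggested that it might be linear.

The neighboring results point the same way. Optimistic multiplicative weights converges linearly in two-player zero-sum games with a unique equilibrium [19], and optimistic gradient methods have a last-iterate rate of $\mathcal O(1/\sqrt t)$ in monotone games [8]. In harmonic games, approximate equilibria can be computed in polynomial time [2]. Most recently, Lazarsfeld et al. [12] proved linear convergence of optimistic and extra-gradient FTRL in harmonic games, for small constant learning rates and under a non-degeneracy assumption. One would expect degeneracy to cost at most a passage from linear to polynomial rates, as it usually does in problems with polynomial data.

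**Contributions and related work.** We show that degeneracy can cost every computable rate.

1. *Three players (Theorem 1).* In one fixed harmonic game, entropic FTRL+ has a convergent trajectory with rational initial profile whose Nash gap is not $\mathcal O(\varphi(t))$ for any computable $\varphi\downarrow0$. This covers common constant learning rates and the adaptive policy of [14]. For computable parameters, the limit is not computable either.
2. *Open sets of initial profiles (Theorem 2).* In one fixed many-player game, computable rates fail on an open set of initial profiles. This holds for every common smooth symmetric regularizer and small common constant learning rate.

Since the game and the trajectory are fixed, these results also exclude bounds such as $C/\log\log t$ with an arbitrary instance-dependent constant. This distinguishes them from the lower bounds of Cai et al. [7], which concern uniformity over a family of games. The assumption of [12] always holds with two players, so three is the least possible number in the regime studied there.

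The closest precedent is the Turing completeness of the continuous-time replicator dynamics in general matrix games, due to Andrade, Frongillo & Piliouras [3]. Here the algorithm is discrete, and the game belongs to a class where convergence is a theorem. Computable sequences without a computable rate go back to Specker [18], and Neumann [16] obtained them from fixed-point iterations of computable nonexpansive maps. Those maps have an infinite enumeration built into them, whereas our instances are finite payoff tables.

Our proof uses Branicky's two-register method [6], robust simulation in the spirit of Graça, Campagnolo & Buescu [11], and the hysteresis of the cusp catastrophe [20]. Polynomial simulations were compactified onto spheres in [10], and the comparison of iterates with a flow follows [5]. The new difficulty is that the learning rate does not vanish, so the game itself must drive the discretization error to zero. The computation must also produce visible departures from equilibrium at arbitrarily late times, and survive the changes in learning rate that these cause.

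## 2 Basic definitions

We consider finite games with players $i$, actions $\alpha_i$, mixed profiles $x$, and multilinear payoffs $u_i$. The payoff vector of player $i$ is $v_i(x)=(u_i(\alpha_i;x_{-i}))_{\alpha_i}$, and

$$\operatorname{Gap}(x)=\max_i\max_{\alpha_i}\,[u_i(\alpha_i;x_{-i})-u_i(x)].$$

By [14, Prop. A.1], a game is *harmonic* if and only if there are masses $m_i>0$ and a totally mixed profile $q$ such that

$$\sum_i m_i\,[u_i(x)-u_i(q_i;x_{-i})]=0\quad\text{for all }x.\tag{HG}$$

In particular, (HG) holds if the payoffs sum to zero and each player's uniform strategy always earns zero. Both of our games are of this kind.

Fix a standard enumeration $M_1,M_2,\dots$ of Turing machines, and let $\operatorname{time}(e)$ be the running time of $M_e$ on the empty input. The *busy beaver function* is

$$\operatorname{BB}(n)=\max\{\operatorname{time}(e):e\le n,\ \operatorname{time}(e)<\infty\}.$$

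It has no computable upper bound, since such a bound would decide the halting problem [17]. A *computable rate* is a non-increasing sequence $\varphi(t)\to0$ whose terms an algorithm can approximate to any requested precision.

**Definition 1.** A nonnegative sequence $G_t\to0$ has *late bursts* if there is $c>0$ such that, for all but finitely many $e$ with $\operatorname{time}(e)<\infty$,

$$G_t\ge c\,e^{-6}\quad\text{for some }t\ge\operatorname{time}(e).$$

Throughout, $e$ denotes a machine index, and $|\cdot|$ is the sup norm.

**Lemma 1.** *Suppose that $G_t$ has late bursts, and let $T_{\rm set}(\varepsilon)$ be the first round from which $G_t\le\varepsilon$ holds forever. Then, for some $c'>0$ and all small $\varepsilon$,*

$$T_{\rm set}(\varepsilon)\ge\operatorname{BB}(c'\varepsilon^{-1/6}).\tag{1}$$

*Moreover, $G_t$ is not $\mathcal O(\varphi(t))$ for any computable rate $\varphi$.*

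*Proof.* If $M_e$ halts and $\varepsilon<ce^{-6}$, then $T_{\rm set}(\varepsilon)>\operatorname{time}(e)$, except for finitely many $e$. In particular $T_{\rm set}(\varepsilon)\to\infty$, so the exceptions are irrelevant for small $\varepsilon$. This gives (1). A bound $G_t\le C\varphi(t)$ would give a computable upper bound on $T_{\rm set}$, and hence on $\operatorname{BB}$. ∎

The Nash gap is Lipschitz and vanishes at equilibria, so lower bounds on it carry over to the distance from the Nash set.

## 3 The learning template

Each player has a strongly convex regularizer $h_i$, with mirror map $Q_i(y)=\arg\max_{x_i}\{\langle y,x_i\rangle-h_i(x_i)\}$. We study the method of [14], with its constant step-size absorbed into the learning rate:

$$\begin{aligned}y_{i,t+1/2}&=y_{i,t}+\hat v_{i,t},&x_{i,t+1/2}&=Q_i(\eta_{i,t}\,y_{i,t+1/2}),\\ y_{i,t+1}&=y_{i,t}+v_i(x_{t+1/2}),&x_{i,t+1}&=Q_i(\eta_{i,t+1}\,y_{i,t+1}).\end{aligned}\tag{FTRL+}$$

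Here $\hat v_{i,t}=\lambda v_i(x_t)+(1-\lambda)v_i(x_{t-1/2})$ for a common $\lambda\in[0,1]$, and $v_i(x_{1/2}):=0$. The profiles actually played are the $x_{t+1/2}$. With entropic regularization, $\lambda=0$ gives optimistic multiplicative weights and $\lambda=1$ gives its extra-gradient version.

The learning rate is either a common constant $\eta>0$, or it follows the adaptive policy

$$\eta_{i,t}=\Big(1+\sum_{t'<t}|v_i(x_{t'+1/2})-\hat v_{i,t'}|^2\Big)^{-1/2}.\tag{2}$$

Starting at $x_1$ means choosing initial scores with $Q_i(\eta_{i,1}y_{i,1})=x_{i,1}$, as in the experiments of [14]. The uniform profile is an equilibrium of both of our games, so these scores will be nonzero.

## 4 A conservative field that computes

Both main results reduce to one recursion in $\mathbb R^m$. A *link* is a function $\chi:\mathbb R\to\mathbb R$ that is $C^2$ near $0$, with $\chi(0)=0$ and $\chi'(0)>0$. It acts coordinatewise. Given a vector field $F$ and perturbations $\nu_t$, put

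$$z_t=\chi(\eta_{\lfloor t\rfloor}y_t),\qquad v_t=F(z_t)+\nu_t\qquad(t=1,\tfrac32,2,\dots).$$

For integer $t$, and with $v_{1/2}=0$, the recursion is

$$\hat v_t=\lambda v_t+(1-\lambda)v_{t-1/2},\qquad y_{t+1/2}=y_t+\hat v_t,\qquad y_{t+1}=y_t+v_{t+1/2}.\tag{R}$$

We allow any learning rates such that, for some constant $K\ge0$,

$$\eta_1=1,\qquad 0\le\Delta\eta_t:=\eta_t-\eta_{t+1}\le K|v_{t+1/2}-\hat v_t|^2.\tag{3}$$

**Proposition 1.** *There exist integers $m,d$, a distinguished coordinate $s$, and a polynomial field $F:\mathbb R^m\to\mathbb R^m$ with rational coefficients, satisfying*

$$\langle F(z),z\rangle\equiv0,\qquad F(0)=0,\qquad DF(0)=0,$$

*with the following property. For every link $\chi$, every $\lambda\in[0,1]$ and $K\ge0$, and all small $r>0$, there is a nonempty open set $U\subset\mathbb R^m$ such that every run of* (R) *with* (3), *$y_1\in U$, and $|\nu_t|\le|y^s_{\lfloor t\rfloor}|^{d+1}$ satisfies:*

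*(a) $|y_t|\le4r$ for all $t$, and $y^s_{t+1}\ge(1-r)y^s_t>0$ for integer $t$.*

*(b) $z_t$ converges to a zero of $F$, and $\sum_t|v_{t+1/2}|^2<\infty$.*

*(c) $|v_{t+1/2}|$ has late bursts.*

*(d) If $\nu\equiv0$ and the sequence $z_t$ is computable, then its limit is not.*

*Sketch of proof.* We first build a differential equation that enumerates the halting machines and tolerates errors of size $\tau^{-4}$ at time $\tau$. Its state is stored in the *ratios* of certain coordinates to $y^s$, and $y^s$ shrinks exponentially in $\tau$. This shrinking suppresses both the discretization error and the nonlinearity of the link. A change of learning rate rescales all these coordinates alike, so it leaves the computation intact.

When $M_e$ is found to halt, the computation sweeps two slow coordinates across a cusp of size $e^{-2}$. A third coordinate cannot follow the equilibrium set continuously, and must move with speed of order at least $e^{-6}$. A reservoir coordinate enforces $\langle F(z),z\rangle=0$. The complete proof is in Appendices A and B. ∎

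Taking $\chi(y)=\eta y$ and $K=0$ already gives a statement about optimization. The field $F$ satisfies the Minty condition at the origin, yet the extra-gradient and optimistic gradient methods converge from an open set with no computable rate for $|F(z_{t+1/2})|$.

## 5 Uncomputably slow learning in harmonic games

**Definition 2.** A run of (FTRL+) is *uncomputably slow* if it converges to a Nash equilibrium, $\sum_t\operatorname{Gap}(x_{t+1/2})^2<\infty$, and $\operatorname{Gap}(x_{t+1/2})$ has late bursts.

Such a run has only $\mathcal O(\varepsilon^{-2})$ rounds with gap above $\varepsilon$, in line with known best-iterate bounds [4]. By Lemma 1, however, the last of these rounds comes after a busy-beaver delay.

**Theorem 1 (Three players).** *There is a three-player harmonic game with rational payoffs with the following property. Suppose that the players run entropic* (FTRL+) *with any $\lambda\in[0,1]$, and with either a common constant learning rate or the policy* (2). *Then the run from some totally mixed rational profile is uncomputably slow. If $\lambda$ and the constant rate (when one is used) are computable, the limit of this run is not a computable point.*

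*Sketch of proof.* Players 1 and 2 each choose an array of signs, and their payoffs are additive in their own signs. Entropic regularization then keeps the signs independent, so any polynomial in their means is a linear function of the mixed strategy. This lets each of the two players supply the field $F$ to the other. Player 3 restores (HG), and never moves because $\langle F(z),z\rangle=0$. See Appendix C.1. ∎

*Remark.* For constant learning rates, one can also start from the uniform profile. Duplicate each action in proportion to its rational initial probability. The resulting game is harmonic, and entropic FTRL+ with zero initial scores reproduces the run of Theorem 1.

The run of Theorem 1 uses the entropy and an exact symmetry between two players. With more players, neither is needed. For a player with actions $\pm1$, we regard the regularizer as a function of the mean action in $[-1,1]$.

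**Theorem 2 (Open sets and general regularizers).** *There is a harmonic game with rational payoffs and two actions per player with the following property. Suppose that all players use the same even, strongly convex regularizer, of class $C^3$ near $0$, with any $\lambda\in[0,1]$ and a sufficiently small common constant learning rate. Then every neighborhood of the uniform profile contains a nonempty open set of initial profiles from which* (FTRL+) *is uncomputably slow.*

*Sketch of proof.* Each coordinate of $F$ is held by a ring of players of odd length. Neighbors play a zero-sum game whose payoff field vanishes exactly when the ring agrees. Extrapolation damps this game geometrically, so each ring synchronizes, and the ring averages follow (R) with an admissible perturbation. See Appendix C.2. ∎

## 6 Concluding remarks

Some hypothesis beyond harmonicity is needed for *any* computable last-iterate rate of FTRL+ from arbitrary interior profiles. The same is true for any effective description of the selected equilibrium, such as the Bregman projection formula of [12].

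Our games are large and highly degenerate, and the results make no claim about generic harmonic games or other algorithms. We also do not treat the adaptive policy with zero initial scores. It would be interesting to know the smallest formats in which computable rates fail.

## References

[1] J. Abdou, N. Pnevmatikos, M. Scarsini, and X. Venel. Decomposition of games: Some strategic considerations. *Math. Oper. Res.*, 2022.

[2] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[3] G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.

[4] I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022.

[5] M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, 1996.

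[6] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.*, 1995.

[7] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.

[8] Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.

[9] O. Candogan, I. Menache, A. Ozdaglar, and P. A. Parrilo. Flows and decompositions of games: Harmonic and potential games. *Math. Oper. Res.*, 2011.

[10] R. Cardona, E. Miranda, and D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. *IMRN*, 2022.

[11] D. S. Graça, M. L. Campagnolo, and J. Buescu. Computability with polynomial differential equations. *Adv. Appl. Math.*, 2008.

[12] J. Lazarsfeld, A. Barakat, J. Abernethy, V. Muthukumar, G. Piliouras, A. Wibisono, and J. Ziani. Linear last-iterate convergence rates for optimistic learning in harmonic games. arXiv:2610.18560.

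[13] D. Legacci, P. Mertikopoulos, C. H. Papadimitriou, G. Piliouras, and B. Pradelski. No-regret learning in harmonic games: Extrapolation in the face of conflicting interests. *NeurIPS*, 2024.

[14] D. Legacci, P. Mertikopoulos, and B. Pradelski. Adapting to conflict: Equilibrium structure and adaptive learning in harmonic games. *NeurIPS*, 2026.

[15] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[16] E. Neumann. Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.*, 2015.

[17] T. Radó. On non-computable functions. *Bell System Tech. J.*, 1962.

[18] E. Specker. Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symbolic Logic*, 1949.

[19] C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.

[20] E. C. Zeeman. *Catastrophe Theory: Selected Papers 1972–1977*. Addison-Wesley, 1977.

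## A Construction of the field

**A.1. A counter machine.** A configuration $(p,n)$ of a counter machine consists of a control state $p$, encoded as a vector of signs, and a vector $n$ of nonnegative integer counters. One step maps it to $(\operatorname{next}(p,n),\,n+\operatorname{inc}(p))$. Here $\operatorname{inc}$ has entries in $\{-1,0,1\}$, and $\operatorname{next}$ depends on $n$ only through which counters vanish. Such machines can simulate Turing machines [15].

Fix a counter machine that starts with zero counters and simulates $M_1,M_2,\dots$ by dovetailing. Write $C_k=(p_k,n_k)$ for its configuration after $k$ steps, so that $|n_k|\le k$. Its control states carry labels $\operatorname{lab}(p)\in\mathbb Z^2$. We program it to *announce* each halting $e$ exactly once, at a step $k\ge\max\{2e,\operatorname{time}(e)\}$. This means:

- the first counter equals $e$ in $C_k$ and $C_{k+1}$;
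- these two configurations have labels $(1,-1)$ and $(1,1)$, respectively;
- the preceding $e$ configurations have label $(0,0)$.

Outside announcements, the label is $(0,0)$.

Extend $\operatorname{inc}$ and $\operatorname{lab}$ to polynomials in $p$ with rational coefficients. If a real number $n_j$ is within $1/4$ of a nonnegative integer, then $(1+n_j^2)^{-1}$ lies in $[16/17,1]$ when that integer is zero, and in $[0,16/25]$ otherwise. By Weierstrass approximation on finitely many disjoint boxes, there is a polynomial $\Psi$ in $p$ and the $(1+n_j^2)^{-1}$, with rational coefficients, such that

$$|(p,n)-C_k|\le\tfrac14\quad\Longrightarrow\quad|\Psi(p,n)-p_{k+1}|\le\tfrac14.$$

Define

$$\Phi(p,n)=(\Psi(p,n),\,n+\operatorname{inc}(p)),\qquad\Lambda(p,n)=(p-p^3,\,0),\qquad\operatorname{Out}(p,n)=\frac{\operatorname{lab}(p)}{1+n_1^2},$$

where the cube is taken coordinatewise.

**A.2. A robust differential equation.** The state $X=(g,c_0,c_1,A_0,A_1)$ consists of a clock, an oscillator, and two registers that each hold a real vector $(p,n)$. Define the gates $\theta_i=g^6/(1+g^{10}c_i^2)$, and let $\dot X=P(X)$ be the system

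$$\dot g=1,\qquad\dot c_0=c_1,\qquad\dot c_1=-c_0,$$

$$\dot A_{1-i}=\theta_i\,(\Phi(A_i)-A_{1-i})+g\,\Lambda(A_{1-i})\qquad(i=0,1).$$

Divide time $\tau$ into windows $I_k=[\frac{k\pi}2-\frac\pi4,\frac{k\pi}2+\frac\pi4)$. In window $k$ we write $i=k\bmod2$, and we call $A_i$ the *source* and $A_{1-i}$ the *target*. Let $X^k$ be the ideal state at the left endpoint $\tau$ of $I_k$: it has $(g,c_0,c_1)=(\tau,\sin\tau,\cos\tau)$, source $C_k$, and target $C_{k-1}$.

**Lemma A.1.** *Let $k_0$ be large. Let $X$ be a Lipschitz curve that starts at the left endpoint of $I_{k_0}$ within $k_0^{-4}$ of $X^{k_0}$, and satisfies $|\dot X-P(X)|\le\tau^{-4}$ almost everywhere. On the part of each window $I_k$ where $X$ is defined, the following hold with constants independent of $k$ and $k_0$.*

*(a) $|X|\le2\tau$, and all sign coordinates lie in $[-2,2]$.*

*(b) $\theta_{1-i}=\mathcal O(k^{-4})$ and $\int\theta_i=\mathcal O(k)$. On a complete window, $\int\theta_i\ge k/64$.*

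*(c) $A_i=(p_k,\tilde n_k)+\mathcal O(k^{-3})$ for a constant vector $\tilde n_k$ with $|\tilde n_k-n_k|\le1/8$.*

*Proof.* By variation of constants, $(g,c_0,c_1)$ stays within $\mathcal O(k_0^{-3})$ of $(\tau,\sin\tau,\cos\tau)$. Hence, on $I_k$,

$$k\le g\le2k,\qquad|c_{1-i}|\ge\tfrac12,\qquad\tfrac12\le|\dot c_i|\le2,$$

and $c_i$ crosses zero monotonically near the midpoint. This gives the upper bounds in (b). The *core* of the window, where $|c_i|\le(2k)^{-5}$, has length at least $(2k)^{-5}$, and $\theta_i\ge k^6/2$ there. This gives the lower bound.

We prove (a) and (c) by induction. Let $\tilde n_k$ be the source's counters at the start of $I_k$. The induction hypothesis at that time is:

- the source's signs are within $k^{-3}$ of $p_k$, and $|\tilde n_k-n_k|\le1/8$;
- the target's signs lie in $[-3/2,3/2]$, and its counters lie in $[-k,k]$.

We argue as long as all signs lie in $[-2,2]$ and all counters in $[-2k,2k]$. The estimates will show that the boundary of this region is never reached.

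*The source.* By (b), its counters have speed $\mathcal O(k^{-3})$. Its signs obey $\dot p=g(p-p^3)+\mathcal O(k^{-4})$, so they stay within $k^{-3}$ of $p_k$. This proves (c). Consequently, the sign part of $\Phi(A_i)$ is within $1/4$ of $p_{k+1}$, and its counter part is $\tilde n_k+\operatorname{inc}(p_k)+\mathcal O(k^{-3})$.

*The target's counters.* These solve a linear equation. Up to $\mathcal O(k^{-3})$, they are a convex combination of their initial value and $\tilde n_k+\operatorname{inc}(p_k)$, with weight $\exp(-\int\theta_i)$ on the former. So they stay bounded by $k+2$, and by (b),

$$|\tilde n_{k+1}-n_{k+1}|\le|\tilde n_k-n_k|+\mathcal O(k^{-3}).$$

The errors accumulated over all windows total $\mathcal O(k_0^{-2})$, which is at most $1/8$.

*The target's signs.* Consider a coordinate whose value in $p_{k+1}$ is $+1$; the other case is symmetric. The intervals $[-3/2,3/2]$ and $[1/2,3/2]$ are forward invariant. Indeed, at their endpoints both terms of the equation point inward, the second with size at least $3k/8$.

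During the core, the coordinate has velocity at least $k^6/8-\mathcal O(k)$ while it is below $1/2$, so it enters $[1/2,3/2]$. In the last quarter of the window, $\theta_i=\mathcal O(k^{-4})$, and so

$$\tfrac{d}{d\tau}|p-1|\le-\tfrac34k\,|p-1|+\mathcal O(k^{-4}).$$

The coordinate therefore ends within $(k+1)^{-3}$ of $1$. This restores the induction hypothesis, with the registers exchanged. ∎

**A.3. The polynomial field.** The coordinates are $z=(\sigma,z')$ with $z'=(\omega,w,\zeta,s,\xi)$. Here $\zeta=(a,b)\in\mathbb R^2$, the vector $\xi$ has the dimension of $X$, and the other coordinates are scalars. Put

$$\rho(z)=b^3+a^2w-w^3,\qquad W(X,\zeta)=\sum_{i=0,1}\theta_i\,(\operatorname{Out}(A_i)-\zeta).$$

Let $D(X)\ge1$ be a common polynomial denominator of $P$ and $W$. Choose $d\ge3$ larger than the degrees in $X$ of $D$, $D\cdot(P-X)$, and $D\cdot W$. With $X=\xi/s$, define

$$f^\omega=-\rho^2,\qquad f^w=\rho,\qquad f^\zeta=s^{d-1}D(X)\,W(X,\zeta),$$

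$$f^s=-s^dD(X),\qquad f^\xi=s^dD(X)\,(P(X)-X).$$

These are polynomials in $z'$ with rational coefficients. Finally, set

$$F(z)=\big(-\langle f(z'),z'\rangle,\ \sigma f(z')\big).$$

Then $\langle F(z),z\rangle\equiv0$, $F(0)=0$, and the Jacobian of $F$ vanishes at $0$. We call $(\zeta,s,\xi)$ the *slow* coordinates and mark them with a superscript "sl". By homogeneity, $F^{\rm sl}=\mathcal O(|(s,\xi)|^2)$ near the origin.

## B Proof of Proposition 1

We choose $r$ small, then $k_0$ large, then $s_*$ small. Unless stated otherwise, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $F,\chi,K$. Let

$$\beta=1/k_0+\sum\{e^{-2}:\ e\text{ is announced at a step}\ge k_0-1\}.$$

Since each $e$ is announced at most once, $\beta\to0$ as $k_0\to\infty$. The open set $U$ is defined by

$$r<y^\sigma,y^\omega<2r,\qquad|y^w|,|y^\zeta|<s_*,\qquad0<y^s<s_*,\qquad|y^\xi/y^s-X^{k_0}|<k_0^{-4}.$$

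We show by induction on $T$ that, for all integers $t\le T$,

$$|y_t|\le3r,\qquad\min\{y^\sigma_t,y^\omega_t\}\ge r/2,\qquad\eta_t\ge1-r.\tag{B.1}$$

This holds for $T=1$. Assume it for $T$. Since $F(z)=\mathcal O(|z|^2)$, we get successively $v_t,v_{t+1/2}=\mathcal O(r^2)$ for $t\le T$. Therefore, at all integer and half-integer times up to $T+1$, we have $|y|\le4r$, $y^\sigma\ge r/4$, and $\eta\ge1-2r$. In particular, $\sigma$ lies between two positive multiples of $r$. Steps 1–3 take place in this time range.

**Step 1: The iterates simulate the machine.** Write $S_t=y^s_t$, $X_t=y^\xi_t/S_t$, and $Z_t=\xi_{t+1/2}/s_{t+1/2}$. Let $\tau_1$ be the left endpoint of $I_{k_0}$, and define

$$\ell_t=\sigma_{t+1/2}\,s_{t+1/2}^d\,D(Z_t)/S_t,\qquad\tau_{t+1}=\tau_t+\ell_t.$$

We claim inductively that the polygon through the points $(\tau_t,X_t)$ satisfies the hypotheses of Lemma A.1, and that

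$$|X_t|\le2\tau_t,\qquad0<S_t\le s_*\exp\!\big(-\tfrac{\tau_t-\tau_1}2\big),\qquad|v^{\rm sl}_{t-1/2}|\le S_t^{3/2}.\tag{B.2}$$

These bounds hold at $t=1$. By the second one, any fixed power of $\tau_t$ times any fixed positive power of $S_t$ is as small as we wish, uniformly in $t$, once $s_*$ is small. We use this repeatedly.

Assume the claim at $t$. Then $|v^{\rm sl}_t|=\mathcal O(\tau_t^2S_t^2)\le S_t^{3/2}$, so $|\hat v^{\rm sl}_t|\le S_t^{3/2}$. Expanding the link at zero gives

$$(s,\xi)_{t+1/2}=\chi'(0)\,\eta_tS_t\,\big[(1,X_t)+\mathcal O(S_t^{1/2})\big].$$

Thus $Z_t=X_t+\mathcal O(\tau_tS_t^{1/2})$; the learning rate cancels in the ratio. Moreover,

$$rS_t^{d-1}/C\le\ell_t\le S_t,\qquad|\nu_t|,|\nu_{t+1/2}|\le\ell_tS_t^{3/2}.\tag{B.3}$$

The update now reads

$$S_{t+1}=S_t\big[1-\ell_t+\mathcal O(\ell_tS_t^{1/2})\big],$$

$$y^\xi_{t+1}=S_t\big[X_t+\ell_t(P(Z_t)-Z_t)+\mathcal O(\ell_tS_t^{1/2})\big].$$

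The field $P$ and its derivative grow at most polynomially, because $D\ge1$. Dividing the two equations gives

$$X_{t+1}=X_t+\ell_t\big[P(X_t)+\mathcal O(\tau_t^CS_t^{1/2})\big].$$

So the new segment of the polygon satisfies $|\dot X-P(X)|\le\tau^{-4}$. Lemma A.1(a) gives the first bound of (B.2) at $t+1$. The second follows from the update of $S_t$, and the third from $v^{\rm sl}_{t+1/2}=\mathcal O(\tau_t^2S_t^2)$. This proves the claim.

We also obtain $S_{t+1}\ge(1-2\ell_t)S_t\ge(1-r)S_t$, and

$$\sum_t\big(|v^{s}_{t+1/2}|+|v^{\xi}_{t+1/2}|+|\nu_t|+|\nu_{t+1/2}|\big)\le\sum_t\ell_tS_t^{1/2}=\mathcal O(s_*^{1/2})\le\beta.\tag{B.4}$$

**Step 2: The coordinates $\zeta$ follow the announcements.** Let $t_k$ be the first round with $\tau_t\in I_k$, and put $\zeta_k^*=\operatorname{Out}(p_k,\tilde n_k)$. Then $\sum_k|\zeta_k^*|=\mathcal O(\beta)$. By the definition of $F$,

$$v^\zeta_{t+1/2}=\ell_t\,\frac{S_t}{s_{t+1/2}}\,W(Z_t,\zeta_{t+1/2})+\nu^\zeta_{t+1/2}.$$

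By Step 1, replacing $(Z_t,\zeta_{t+1/2})$ by $(X_t,\zeta_t)$ and dropping $\nu$ changes this by $\mathcal O(\ell_tk^{-4})$. Apply Lemma A.1 to $W$ and the mean value theorem to the link. For each of the two coordinates of $\zeta$ separately, and for $t_k\le t<t_{k+1}$, we get

$$\zeta_{t+1}-\zeta_k^*=(1-\gamma_t)(\zeta_t-\zeta_k^*)+\mathcal O\big(\gamma_tk^{-3}+\ell_tk^{-4}+|\zeta_t|\,\Delta\eta_t\big),\tag{B.5}$$

$$|v^\zeta_{t+1/2}|=\mathcal O\big(\gamma_t|\zeta_t-\zeta_k^*|+\gamma_tk^{-3}+\ell_tk^{-4}\big).\tag{B.6}$$

Here $\gamma_t\in[0,1]$ lies between $\frac12\ell_t\theta_i(X_t)$ and $2\ell_t\theta_i(X_t)$. The sum of $\ell_t\theta_i(X_t)$ over the window differs from $\int\theta_i$ by at most $1$. Hence $\sum\gamma_t=\mathcal O(k)$, and $\sum\gamma_t\ge k/C$ on a complete window.

Let $\mu_k$ be the maximum of $|\zeta_t|$ over $t_k\le t\le t_{k+1}$, and let $\Delta_k\le2r$ be the decrease of $\eta$ over these rounds. Iterating (B.5), we have coordinatewise, for $t_k\le t\le t'\le t_{k+1}$,

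$$|\zeta_{t'}-\zeta_k^*|\le|\zeta_t-\zeta_k^*|\prod_{t\le j<t'}(1-\gamma_j)+\mathcal O(k^{-3}+\mu_k\Delta_k).\tag{B.7}$$

For small $r$, this yields

$$\mu_k=\mathcal O(|\zeta_{t_k}|+|\zeta_k^*|+k^{-3}),\qquad|\zeta_{t_{k+1}}|\le\tfrac12|\zeta_{t_k}|+\mathcal O(|\zeta_k^*|+k^{-3}).\tag{B.8}$$

So $\sum_k\mu_k=\mathcal O(\beta)$. Telescoping (B.5) bounds the sum of $\gamma_t|\zeta_t-\zeta_k^*|$ over window $k$ by $\mathcal O(\mu_k+|\zeta_k^*|+k^{-2})$. Together with (B.6), this gives

$$\sup_t|\zeta_t|+\sum_t|v^\zeta_{t+1/2}|=\mathcal O(\beta).\tag{B.9}$$

**Step 3: The remaining coordinates stay in place.** Write $\rho_t=\rho(z_t)$, and set

$$R=\sum_{t\le T}\rho_{t+1/2}^2,\qquad N_t=|v_{t+1/2}|^2+|\hat v_t|^2.$$

By (3), $\Delta\eta_t=\mathcal O(N_t)$. Since $|z'|=\mathcal O(r)=\mathcal O(\sigma)$, we have $|F^\sigma|=\mathcal O(|\sigma f|)$, and so

$$|v_{t+1/2}|=\mathcal O\big(r|\rho_{t+1/2}|+|v^{\rm sl}_{t+1/2}|+|\nu_{t+1/2}|\big).\tag{B.10}$$

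The field $F$ is $\mathcal O(r)$-Lipschitz in our region, so $|v_t-v_{t+1/2}|\le\frac12|\hat v_t|+|\nu_t|+|\nu_{t+1/2}|$. Therefore

$$|\hat v_t|\le2\big(|v_{t+1/2}|+|v_{t-1/2}|+|\nu_t|+|\nu_{t+1/2}|\big).\tag{B.11}$$

With (B.4) and (B.9), these bounds give $\sum_tN_t=\mathcal O(r^2R+\beta)$.

Consider $V(z)=w^4/4-a^2w^2/2-b^3w$, for which $\partial_wV=-\rho$. We have $\rho_t=\rho_{t+1/2}+\mathcal O(|\hat v_t|)$. We also have $w_{t+1}-w_t=\kappa_tv^w_{t+1/2}+\mathcal O(\Delta\eta_t)$, with $\kappa_t$ between two positive constants. Taylor's formula gives

$$V(z_{t+1})-V(z_t)\le-\frac rC\,\rho_{t+1/2}^2+\mathcal O\big(N_t+|v^\zeta_{t+1/2}|+|\nu_{t+1/2}|\big).$$

Sum over $t$, using $V(z_1)=\mathcal O(\beta)$ and $V(z_{T+1})\ge w_{T+1}^4/4-\mathcal O(\beta)$. For small $r$, the error $\mathcal O(r^2R)$ is absorbed by the term $rR/C$, and we conclude that

$$w_{T+1}^4+rR+\sum_tN_t=\mathcal O(\beta).\tag{B.12}$$

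In particular, $\eta_t$ and $y_t^\omega$ have total variation $\mathcal O(\beta)$.

To control $\sigma$, let $E_t=\sum_j\int_0^{y_t^j}\chi(\eta_tu)\,du$. Then

$$E_{t+1}-E_t=\langle z_{t+1/2},v_{t+1/2}\rangle+\mathcal O(N_t)=\mathcal O(|\nu_{t+1/2}|+N_t),$$

because $\langle z,F(z)\rangle=0$. So $E_t$ has total variation $\mathcal O(\beta)$. Every coordinate other than $y^\sigma$ has changed by $\mathcal O(\beta^{1/4})$ between rounds $1$ and $T+1$. Since $y^\sigma\ge r/4$ at both times, it follows that $|y^\sigma_{T+1}-y^\sigma_1|=\mathcal O(\beta^{1/4}/r)$. For large $k_0$, this proves (B.1) at $T+1$. All the estimates above therefore hold forever, and **(a)** follows.

Next, $\tau_t\to\infty$. Otherwise $\sum\ell_t<\infty$, so $S_t$ would be bounded below, contradicting the lower bound in (B.3). Hence $s_t,\xi_t\to0$ by (B.2), and $\zeta_t\to0$ because $\sum\mu_k<\infty$. By (B.12), $\rho_{t+1/2}\to0$ and $\hat v_t\to0$, which forces $w_t\to0$. Since $\eta_t$, $y_t^\omega$, and $E_t$ converge, so does $y_t^\sigma$. The field $f$ vanishes at the limit, and **(b)** follows.

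**Step 4: Each announcement forces a burst.** Let $e$ be announced at step $k$, and put $\delta=e^{-2}$. In this step, $o(\cdot)$ refers to $e\to\infty$ along the fixed run.

Since $k\ge2e$, we have $k^{-3}=o(\delta)$ and $\Delta_k+\Delta_{k+1}=o(1)$. The $e$ silent steps before the announcement and (B.8) give $|\zeta_{t_k}|=\mathcal O(2^{-e}+k^{-3})$. Also,

$$\zeta_k^*=\delta(1,-1)+o(\delta),\qquad\zeta_{k+1}^*=\delta(1,1)+o(\delta),$$

so $\mu_k,\mu_{k+1}=\mathcal O(\delta)$. By (B.7), the following hold on the rounds $t_{k+1}\le t\le t_{k+2}$, up to errors $o(\delta)$:

1. $a_t=\delta$ throughout;
2. $b_t$ starts at $-\delta$ and ends at $\delta$;
3. $|b_{t'}-\delta|\le|b_t-\delta|$ whenever $t\le t'$.

They also hold at the states $t+1/2$, because $S_t$ is exponentially small in $k$.

Suppose that $|\rho_{t+1/2}|\le\delta^3/10$ for all $t_{k+1}-1\le t\le t_{k+2}$. By (B.10), (B.11), and (3), consecutive values of $w_{t+1/2}$ on the rounds above then differ by $o(\delta)$. Measure $b$ and $w$ in units of $\delta$. The bound on $\rho$ forces $w$ to be bounded, and gives

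$$|b^3+w-w^3|\le\tfrac1{10}+o(1).$$

Since $w-w^3<0.4$ for $w\ge-1$, property 2 shows that $w$ starts below $-1$. By symmetry, it ends above $1$. So $w=-\frac12+o(1)$ at some round, and $w=\frac12+o(1)$ at a later one.

At the first of these rounds, $|b^3-\frac38|\le\frac1{10}+o(1)$, so $b\in[0.6,1]$. At the second, likewise, $b\le-0.6$. This contradicts property 3.

Hence $|\rho_{t+1/2}|>e^{-6}/10$ for some $t\ge t_{k+1}-1$. As $\ell_t\le1/2$, we have $t\ge k\ge\operatorname{time}(e)$ for large $e$. So $|\rho_{t+1/2}|$ has late bursts. Now $v^w=\sigma\rho+\nu^w$, where $\sigma$ is bounded below and $\nu$ is exponentially small in $e$ at these rounds. This proves **(c)**.

Finally, let $\nu\equiv0$. Both $y_t^\omega$ and $\eta_t$ are positive and non-increasing, so $\omega_t-\omega_{t+1}\ge(r/C)\,\rho_{t+1/2}^2$. If the sequence $z_t$ and its limit were computable, then $\varphi(t)=(\omega_t-\omega_\infty)^{1/2}$ would be a computable rate with $|\rho_{t+1/2}|=\mathcal O(\varphi(t))$, the constant now depending on $r$. This contradicts Lemma 1 and proves **(d)**. ∎

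## C The games

Let $F$ be the field of Proposition 1, and let $L$ be its degree.

**C.1. Proof of Theorem 1.** Players 1 and 2 choose arrays in $\{\pm1\}^{m\times L}$, and player 3 chooses $\alpha_3\in\{\pm1\}$. For an array $\alpha$, let $\bar\alpha\in\mathbb R^m$ be its vector of row sums. Obtain $\tilde F(\alpha)$ from $F(z)$ by replacing each power $(z^j)^k$ in each monomial by the product of the first $k$ entries of row $j$. The payoffs are

$$u_1=2\alpha_3\langle\bar\alpha_1,\tilde F(\alpha_2)\rangle,\qquad u_2=2\alpha_3\langle\bar\alpha_2,\tilde F(\alpha_1)\rangle,\qquad u_3=-u_1-u_2.$$

They are rational and sum to zero, and each $u_i$ is odd in $\alpha_i$. So the game is harmonic.

Suppose that player 3 has mean action $1/2$, and that players 1 and 2 both have scores $\alpha\mapsto\langle\bar\alpha,y\rangle$ and learning rate $\eta$. The entropic mirror map makes the entries of each array independent, with mean $z^j=\tanh(\eta y^j)$ in row $j$. Hence $\mathbb E\,\tilde F=F(z)$, and both players have the payoff vector

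$$\alpha\mapsto\langle\bar\alpha,F(z)\rangle.$$

Their expected payoffs against either action of player 3 are multiples of $\langle z,F(z)\rangle=0$, so $v_3=0$. It follows that

$$\operatorname{Gap}(x)=L\,\|F(z)\|_1.\tag{C.1}$$

By induction, (FTRL+) preserves this form. The scores and learning rate of player 3 never change, and players 1 and 2 share their learning rate. The vector $y$ follows (R) with $\nu\equiv0$.

For a constant rate $\eta$, take $\chi(y)=\tanh(\eta y)$ and $K=0$. For the policy (2), take $\chi=\tanh$. In that case (3) holds with $K=(mL)^2/2$, because $A^{-1/2}-(A+B)^{-1/2}\le B/2$ for $A\ge1$ and $B\ge0$.

Since $U$ is open, we may choose $y_1\in U$ with $z_1$ rational. The initial profile is then rational and totally mixed. Proposition 1(b,c) and (C.1) show that the run is uncomputably slow.

If the parameters are computable, so is the sequence $z_t$. Its limit is a linear function, with integer coefficients, of the limiting profile. By Proposition 1(d), that profile is not computable. ∎

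**C.2. Proof of Theorem 2.** *The game.* Fix an odd $M>L$. The players are the pairs $(i,j)\in\mathbb Z_M\times\{1,\dots,m\}$, with actions $\pm1$ and mean actions $z_i^j$. Write $z_i\in\mathbb R^m$ for the $i$-th copy of the variables.

Let $B_k$ be the symmetric $k$-linear map whose diagonal is the degree-$k$ part of $F$. Player $(i,j)$ receives the payoff $z_i^jG_i^j$, where

$$G_i=z_{i+1}-z_{i-1}+\sum_{k=2}^L\binom{M-1}{k}^{-1}\sum_{\substack{I\subseteq\mathbb Z_M\setminus\{i\}\\|I|=k}}B_k(z_I).$$

Each $G_i$ is multilinear and independent of $z_i$, so this defines a finite game with rational payoffs.

For $|I|=k+1$, the form $\sum_{i\in I}\langle B_k(z_{I\setminus\{i\}}),z_i\rangle$ is symmetric and multilinear. It vanishes on the diagonal because $\langle F(z),z\rangle\equiv0$, so it vanishes identically. The ring terms also cancel, and hence $\sum_i\langle G_i,z_i\rangle=0$. Uniform strategies earn zero, so the game is harmonic. When all copies equal $z$, each $G_i$ equals $F(z)$.

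*Synchronization.* Represent each player's scores as $(y,-y)$, which loses nothing because constant shifts do not affect play. Near zero, the mean action is $\chi(y)=(h')^{-1}(\eta y)$. This is a link, with $\kappa:=\chi'(0)=\eta/h''(0)$.

Decompose $y_i=\bar y+\tilde y_i$, where $\bar y$ is the average over $i$, and let $(J\tilde y)_i=\tilde y_{i+1}-\tilde y_{i-1}$. On a ball of radius $5r$, the map $y\mapsto G(\chi(y))$ has derivative $\kappa J+\mathcal O(r)$. Hence

$$G_i(\chi(y))=F(\chi(\bar y))+\kappa(J\tilde y)_i+\mathcal O(r|\tilde y|).\tag{C.2}$$

Averaging over $i$ shows that $\bar y$ follows (R) with $K=0$ and $\nu_t=\mathcal O(r|\tilde y_t|)$. The deviation $Y_t=(\tilde y_t,\tilde y_{t-1/2})$, with $\tilde y_{1/2}:=0$, obeys

$$Y_{t+1}=\mathsf AY_t+\mathcal O(r|Y_t|)$$

for a matrix $\mathsf A$ independent of $r$.

On vectors with zero average, $\kappa J$ is diagonalizable with eigenvalues $\mu=2\sqrt{-1}\,\kappa\sin(2\pi l/M)$ for $1\le l<M$. None of these vanishes, since $M$ is odd. The corresponding block of $\mathsf A$ is

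$$\begin{pmatrix}1+\mu+\lambda\mu^2&(1-\lambda)\mu^2\\1+\lambda\mu&(1-\lambda)\mu\end{pmatrix}.$$

It has trace $1+(2-\lambda)\mu+\lambda\mu^2$ and determinant $(1-\lambda)\mu$. Its eigenvalues are therefore $\mathcal O(|\mu|)$ and $1+\mu+\mu^2+\mathcal O(|\mu|^3)$. The latter has squared modulus $1-|\mu|^2+\mathcal O(|\mu|^3)$.

For small $\eta$, the spectral radius of $\mathsf A$ is thus less than $1$. Fix such an $\eta$, and work in a norm in which $\mathsf A$ is a contraction. We obtain constants $C$ and $\vartheta<1$, independent of small $r$, such that

$$|\tilde y_t|+|\tilde y_{t+1/2}|\le C\vartheta^{t-1}|\tilde y_1|.\tag{C.3}$$

This holds as long as $|\bar y|\le4r$, provided that $C|\tilde y_1|\le r$.

*Conclusion.* Choose $r$ so small that $(1-r)^{d+1}>\vartheta$. For a small constant $c>0$, consider the nonempty open set of initial scores with

$$\bar y_1\in U,\qquad|\tilde y_1|<c\,(\bar y_1^s)^{d+1}.$$

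We claim that the perturbation bound of Proposition 1 always holds. Suppose that it first fails at time $t^*$. Setting $\nu_t=0$ for $t\ge t^*$ gives an admissible run of (R) with the same states up to $t^*$. By Proposition 1(a), $|\bar y|\le4r$ up to that time, and

$$\bar y^s_{\lfloor t^*\rfloor}\ge(1-r)^{\lfloor t^*\rfloor-1}\,\bar y_1^s.$$

Then (C.3) shows that the bound does hold at $t^*$, a contradiction.

Proposition 1 therefore applies to $\bar y$, and $\tilde y_t\to0$ geometrically. The play converges to a profile at which all $G_i$ vanish, which is a Nash equilibrium. The gap of player $(i,j)$ is $|G_i^j|-z_i^jG_i^j$, and the signal $v_t$ of (R) is the average of the $G_i$. For small $r$ we have $|z_i^j|\le1/2$, so by (C.2),

$$\tfrac12|v_{t+1/2}|\le\operatorname{Gap}(x_{t+1/2})\le2|v_{t+1/2}|+\mathcal O(|\tilde y_{t+1/2}|).$$

By Proposition 1(b,c), the run is uncomputably slow. Finally, $\chi$ is a local homeomorphism at zero and $r$ can be arbitrarily small. So the corresponding initial profiles form a nonempty open set inside any prescribed neighborhood of the uniform profile. ∎
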